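\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\rmd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Prok}{\mathsf{Prok}}
\newcommand{\Dev}{\mathsf{Dev}}
\newcommand{\Gap}{\mathsf{Gap}}
\newcommand{\Leb}{\mathrm{Leb}}
\renewcommand{\Re}{\operatorname{Re}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\title{Sharp stability of Gaussian priors in optimal $L^p$ estimation\\ in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $Y=X+Z$ in $\bbR^d$, with $Z$ standard Gaussian and independent of $X$, and estimate $X$ under the Euclidean loss $|x-\hat x|^p$, $1\le p<2$. For $p=1$ the optimal estimator is the conditional spatial median. For $d=p=1$, Barnes and Dytso showed that a prior with bounded density is nearly Gaussian if its conditional median is pointwise close to a line and approaches that line at a Gaussian rate.

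We prove stability for all $d$ and all $1\le p<2$, with no assumption on the prior. We require only that a linear estimator $AY$, $0\prec A\prec I$, be within $\varepsilon$ of the optimal one, either on average or in Bayes risk. For $A=aI$, the largest possible Prokhorov distance from the prior to $\mathcal N(0,\sigma^2I)$, $\sigma^2=a/(1-a)$, is, up to constant factors,
\[
\big(\log\tfrac1\varepsilon\big)^{(d-1)/4}\exp\Big(-2\kappa_{d,p}\,\sigma\sqrt{\log\tfrac1\varepsilon}\Big),
\]
where $\kappa_{d,p}$ is determined by the complex zeros of a Kummer function. For general $A$ the distance is $\exp(-\Theta(\sqrt{\log(1/\varepsilon)}))$. We also extend the Hermite coefficient bound of Barnes and Dytso to all such $d$ and $p$, without their density and decay assumptions.
\end{abstract}

\section{Introduction}

Under Gaussian noise, a Gaussian prior makes the optimal estimator linear. Linear estimators are also used for many other priors, in the hope that little is lost. It is natural to ask how far from Gaussian a prior can be when that hope is justified.

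We work with the vector model
\begin{equation}
Y=X+Z,\qquad Z\sim\mathcal N(0,I_d),
\end{equation}
where $X$ is independent of $Z$ and has an arbitrary law $P$. Let $|\cdot|$ be the Euclidean norm and let $1\le p<2$. An optimal $L^p$ estimator is a measurable choice
\begin{equation}
\psi(y)\in\arg\min_{v\in\bbR^d}\E\big[|X-v|^p\mid Y=y\big].
\end{equation}
If $A$ is symmetric with $0\prec A\prec I$, the prior $\gamma=\mathcal N(0,A(I-A)^{-1})$ gives $\psi(y)=Ay$. For a general prior we measure the failure of this identity by either of
\begin{equation}\label{eq:defects}
\Dev_q(P)=\E|\psi(Y)-AY|^q\quad(q>0),\qquad
\Gap(P)=\E\Big[\E\big[|X-AY|^p-|X-\psi(Y)|^p\mid Y\big]\Big].
\end{equation}
Posteriors have Gaussian tails, so both are defined in $[0,\infty]$ for every $P$. The second is the excess Bayes risk of the linear estimator. Our aim is to find how far $P$ can be from $\gamma$ when one of these quantities is at most $\varepsilon$. Affine estimators reduce to linear ones by translating $X$.

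\subsection{Past Work}

For squared error, the priors with a linear optimal estimator are classical \cite{DY,AVR}. Calmon, Polyanskiy and Wu \cite[Lemma~4]{CPW} proved that a scalar excess risk $\varepsilon$ forces Kolmogorov distance $O(1/\sqrt{\log(1/\varepsilon)})$ to the Gaussian. See \cite[Theorem~1]{BD} for a version with other constants, and \cite{DFP} for a vector bound on characteristic functions.

For other losses, Barnes, Dytso, Liu and Poor \cite{BDLP} proved that in dimension one only Gaussian priors give a linear estimator when $1\le p\le2$, and that this fails when $p>2$. Their vector theorem \cite[Theorem~7]{BDLP2} treats the separable loss $\sum_i|x_i-\hat x_i|^p$. It does not cover the Euclidean loss when $d\ge2$ and $p<2$. We take three ideas from these papers: the reduction to a convolution equation, the use of a positive antiderivative of the kernel to control growth, and the observation that complex zeros of $\mathrm{erf}$ produce signed solutions of the median equation.

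The closest work is that of Barnes and Dytso \cite[Theorem~2]{BD}, for $d=p=1$. They assume that $X$ has a bounded density, that $|\psi(y)-ay|$ is integrable against a weight growing roughly like $e^{a(1-a)y^2/2}$, and that
\begin{equation}\label{eq:BD}
\sum_{i\in\mathbb Z}\ \sup_{x\in[i,i+1)}|\psi^{-1}(x)-x/a|\le\varepsilon .
\end{equation}
They conclude that the $n$th Hermite coefficient of the prior is $O(n^{1/4}\varepsilon)$ for $n\ge1$. They ask whether the decay assumptions can be relaxed, and whether the squared-error rate is tight. Positive solutions of a different convolution equation with an error term were used in \cite{GL} to study stability of characterizations of the exponential law.

\subsection{Contributions}

\begin{itemize}
\item Theorem~\ref{thm:main} proves stability under either quantity in \eqref{eq:defects}, for all priors, all dimensions, all $1\le p<2$ and all $0\prec A\prec I$. For $A=aI$ it gives the worst-case distance up to constant factors. For other $A$ it gives the logarithm of that distance up to constant factors. The case $\varepsilon=0$ characterizes the Gaussian prior by linearity of the conditional spatial median.
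\item Theorem~\ref{thm:hermite} bounds the Hermite coefficients linearly in $\sup_y|\psi(y)-Ay|$. Its case $d=p=1$ is the conclusion of \cite[Theorem~2]{BD}, with no density, decay or summability assumption.
\item Proposition~\ref{prop:other} shows that the squared-error rate $1/\sqrt{\log(1/\varepsilon)}$ is tight, and that separable losses in dimension $d\ge2$ can do no better. The Euclidean losses with $p<2$ are therefore far more stable than either.
\end{itemize}

Section~\ref{sec:prelim} develops the tools, Section~\ref{sec:main} states and proves the results, and Section~\ref{sec:concl} lists what remains open. Two auxiliary estimates are proved in the appendix.

\section{Technical Preliminaries}\label{sec:prelim}

Fix $d$, $p\in[1,2)$, $q>0$ and $A$. Positive constants $c,C$ depend only on these parameters, never on the prior, and may change from line to line. We write $B(t,r)$ for a closed ball, $B_r=B(0,r)$, and $\phi_A$ for the density of $\mathcal N(0,A)$. The symbol $\gamma$ also denotes the density of the Gaussian prior. The Prokhorov distance is
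\[
\Prok(P,Q)=\inf\{h>0:\ P(E)\le Q(E+B_h)+h\text{ for all closed }E\}.
\]
It metrizes weak convergence, and $|\int h\rmd(P-Q)|\le C_h\Prok(P,Q)$ for every bounded Lipschitz $h$ \cite[Chapter~11]{Dudley}. By rotation invariance we take $A=\mathrm{diag}(a_1,\dots,a_d)$ with $a_1\le\dots\le a_d$.

\subsection{Approximate Optimality Conditions}

As in \cite{BDLP,BDLP2}, we divide the prior by the Gaussian density. Put
\[
\mu(\mathrm dx)=P(\mathrm dx)/\gamma(x),\qquad m=\phi_A*\mu,\qquad T=AY .
\]
Bayes' formula for $\gamma$ reads $\gamma(x)\phi_I(y-x)=\phi_{(I-A)^{-1}}(y)\,\phi_A(x-Ay)$. Hence
\begin{equation}\label{eq:m}
m(Ay)=\E[\phi_I(y-X)]\big/\phi_{(I-A)^{-1}}(y),\qquad\text{and in particular } m(0)\le C .
\end{equation}
The density of $T$ is $mw$, where $w=\phi_{A^2(I-A)^{-1}}$, and the posterior given $T=t$ is
\[
\pi_t(\mathrm dx)=\phi_A(x-t)\,\mu(\mathrm dx)/m(t).
\]
All exponential moments of $\pi_t$ are finite and locally bounded in $t$.

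Let $\ell(u)=|u|^p$, with the convention $\nabla\ell(0)=0$, and let $\cL_t(v)=\int\ell(x-v)\,\pi_t(\mathrm dx)$. To treat both quantities in \eqref{eq:defects} together we use Moreau's proximal point \cite{Moreau}:
\[
v(t)=\arg\min_v\big\{\cL_t(v)+\tfrac12|v-t|^2\big\},\qquad \eta(t)=|v(t)-t| .
\]
By strong convexity, $v(t)$ is unique and continuous in $t$.

\begin{lem}\label{lem:prox}
We have $\E\,\eta(T)^q\le\Dev_q(P)$ and $\E\,\eta(T)^2\le\Gap(P)$. For every $t$ there are subgradients $\xi_t(x)\in\partial\ell(x-v(t))$ such that
\begin{equation}\label{eq:foc}
\int\xi_t(x)\,\pi_t(\mathrm dx)=v(t)-t .
\end{equation}
\end{lem}

\begin{proof}
Write $v=v(t)$. Optimality means $t-v\in\partial\cL_t(v)$, and
\[
\partial\cL_t(v)=-\int_{x\ne v}\nabla\ell(x-v)\,\pi_t(\mathrm dx)-\pi_t(\{v\})\,\partial\ell(0).
\]
This gives \eqref{eq:foc}. The subgradient inequality gives $|t-v|^2\le\cL_t(t)-\cL_t(v)\le \cL_t(t)-\min\cL_t$. If $v^*$ minimizes $\cL_t$, monotonicity of the subdifferential gives $(t-v)\cdot(v-v^*)\ge0$, so $|t-v|\le|t-v^*|$. Now take expectations.
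\end{proof}

\subsection{The Convolution Kernels}

Define
\[
K(u)=\nabla\ell(u)\,\phi_A(u),\qquad S(t)=\int K(x-t)\,\mu(\mathrm dx).
\]
Since $p<2$, the Gamma integral gives $\nabla\ell(u)=c_p\,u\int_0^\infty e^{-\tau|u|^2/2}\tau^{-p/2}\rmd\tau$ for $u\neq0$, with $c_p>0$. Set $b_j(\tau)=(\tau+1/a_j)^{-1}$ and
\[
G_j(u)=c_p\,\phi_A(u)\int_0^\infty b_j(\tau)\,e^{-\tau|u|^2/2}\,\tau^{-p/2}\rmd\tau .
\]
Then $G_j$ is even and continuous, $0<G_j\le C\phi_A$, and $\partial_jG_j=-K_j$ away from the origin. As $K$ is odd, Fubini's theorem gives
\begin{equation}\label{eq:deriv}
\partial_j(G_j*\mu)=S_j
\end{equation}
in the integrated sense on every line parallel to the $j$th axis.

We use the Laplace transform $\widehat f(\zeta)=\int f(x)e^{\zeta\cdot x}\rmd x$, where $\zeta=\alpha+i\omega\in\mathbb C^d$ and the dot product is bilinear. A Gaussian integral gives
\begin{equation}\label{eq:Ghat}
\widehat G_j(\zeta)=c_p\int_0^\infty b_j(\tau)\prod_{l=1}^d(1+\tau a_l)^{-1/2}\exp\Big(\frac12\sum_{l=1}^d b_l(\tau)\zeta_l^2\Big)\tau^{-p/2}\rmd\tau .
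\end{equation}
Define the entire function $F$ by $F(z^2)=\widehat G_1(z,0,\dots,0)$. With ${}_1F_1$ denoting Kummer's function, let
\begin{equation}\label{eq:kappa}
\lambda=\min\{|\Re z|:F(z^2)=0\},\qquad
\kappa_{d,p}=\min\Big\{|\Re z|:\ {}_1F_1\big(\tfrac{d+p}2;\tfrac d2+1;z^2\big)=0\Big\}.
\end{equation}

\begin{lem}\label{lem:symbol}\leavevmode
\begin{itemize}
\item[i.] As $|\omega|\to\infty$, $|\omega|^{d+p}\widehat G_j(\alpha+i\omega)$ tends to a positive constant, uniformly for bounded $\alpha$.
\item[ii.] There is $\lambda_0>0$ such that $|\widehat G_j(\alpha+i\omega)|\ge c(1+|\omega|)^{-d-p}$ for all $j$, all $\omega$ and all $|\alpha|\le\lambda_0$.
\item[iii.] The function $F(z^2)$ has zeros. It has finitely many in each vertical strip and none on the imaginary axis. Thus $\lambda$ is well defined and positive.
\item[iv.] If $A=aI$, then $\widehat G_j(\zeta)=F(\zeta\cdot\zeta)$ for all $j$, and $F(s)$ is a positive multiple of ${}_1F_1(\frac{d+p}2;\frac d2+1;\frac{as}2)$. The zeros of $F$ are then simple, and $\lambda=\kappa_{d,p}\sqrt{2/a}$.
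\end{itemize}
\end{lem}

\begin{proof}
In \eqref{eq:Ghat}, the range $\tau\le1$ contributes $O(e^{-c|\omega|^2})$. On $\tau\ge1$ substitute $\tau=|\omega|^2s$ and multiply by $|\omega|^{d+p}$. The integrand is then bounded by $Cs^{-1-(d+p)/2}e^{-c/s}$. It converges to
\[
c_p(\det A)^{-1/2}s^{-1-(d+p)/2}e^{-1/(2s)},
\]
uniformly in bounded $\alpha$ and in the direction of $\omega$. This proves i. By \eqref{eq:Ghat}, $\widehat G_j(i\omega)>0$ for all $\omega$, so ii follows from i and compactness.

The same two facts give the second sentence of iii. The function $F(z^2)$ has order at most two. If it had no zeros, Hadamard's theorem would make it the exponential of a polynomial, which contradicts the power decay in i.

If $A=aI$, the substitution $\theta=1/(1+a\tau)$ turns \eqref{eq:Ghat} into a positive multiple of
\[
\int_0^1\theta^{(d+p)/2-1}(1-\theta)^{-p/2}e^{\theta a\,\zeta\cdot\zeta/2}\rmd\theta ,
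\]
which is Euler's integral for the stated Kummer function \cite[\S13.4]{DLMF}. That function is nonzero at $0$ and solves a second-order linear equation with no other finite singular point. Its zeros are therefore simple.
\end{proof}

\subsection{Inverting the Kernels}

We use the following Paley--Wiener estimate. Suppose $\Phi$ is holomorphic near the tube $\{|\Re\zeta|\le b\}\subset\mathbb C^d$ and is $O((1+|\omega|)^{-d-1})$ on it. Then $f(x)=(2\pi)^{-d}\int\Phi(i\omega)e^{-i\omega\cdot x}\rmd\omega$ satisfies
\begin{equation}\label{eq:PW}
|f(x)|\le e^{-b|x|}\sup_{|\alpha|\le b}\int|\Phi(\alpha+i\omega)|\rmd\omega ,
\end{equation}
and $\widehat f=\Phi$ in the open tube. To see this, move the contour to $\alpha=bx/|x|$. We also note that
\begin{equation}\label{eq:root}
z^2=\zeta\cdot\zeta\quad\Longrightarrow\quad|\Re z|\le|\Re\zeta| ,
\end{equation}
because $2(\Re z)^2=|z^2|+\Re (z^2)\le(|\alpha|^2+|\omega|^2)+(|\alpha|^2-|\omega|^2)$.

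Fix a smooth probability density $\rho$ supported in $B_1$, and put $\rho_r=r^{-d}\rho(\cdot/r)$. Let $N=2d+3$. For $R\ge1$ define
\begin{equation}\label{eq:theta}
\begin{aligned}
M&=(N+1)\lambda+1,&\quad \vartheta(R)&=R^{(d-1)/2}e^{-\lambda R}&&\text{if }A=aI,\\
M&=\lambda_0+1,& \vartheta(R)&=e^{-\lambda_0R/(N+2)}&&\text{otherwise.}
\end{aligned}
\end{equation}
The next proposition bounds the effect near the origin of an error concentrated near the sphere of radius $R$.

\begin{prop}\label{prop:inverse}
For each $R\ge1$ there are $0<r\le\min\{1,\vartheta(R)\}$ and integrable functions $E_j$ with $E_j*G_j=\rho_r$ that have the following property. If
\begin{equation}\label{eq:shell}
\int_{B(t,1)}|g|\le e^{-M||t|-R|}\qquad\text{for all }t\in\bbR^d,
\end{equation}
then $|(E_j*g)(x)|\le C\vartheta(R)e^{M|x|}$ for all $x$.
\end{prop}

\begin{proof}
For $r\le1$ and bounded $\alpha$ we have $|\widehat\rho_r(\alpha+i\omega)|\le Cr^{-N}(1+|\omega|)^{-N}$. By Lemma~\ref{lem:symbol}.ii and \eqref{eq:PW}, the formula $\widehat E_j=\widehat\rho_r/\widehat G_j$ defines a function with $E_j*G_j=\rho_r$ and
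\[
|E_j(x)|\le Cr^{-N}e^{-\lambda_0|x|}.
\]
This majorant varies by a bounded factor on unit balls. So \eqref{eq:shell} gives
\[
|(E_j*g)(x)|\le Cr^{-N}e^{\lambda_0|x|}\int e^{-\lambda_0|t|-M||t|-R|}\rmd t .
\]
In the second case of \eqref{eq:theta}, the integral is at most $CR^{d-1}e^{-\lambda_0R}$, and the choice $r=\vartheta(R)$ proves the claim.

Now let $A=aI$. List the zeros $z_k$ of $F(z^2)$ with $0<\Re z_k\le M$, and subtract the corresponding simple poles:
\[
\frac1{F(s)}=\sum_k\frac{c_k}{z_k^2-s}+\Phi(s).
\]
By \eqref{eq:root} and Lemma~\ref{lem:symbol}.i, $\Phi(\zeta\cdot\zeta)$ is holomorphic near the tube $|\Re\zeta|\le M$ and is $O((1+|\omega|)^{d+p})$ there. By \eqref{eq:PW}, it contributes at most $Cr^{-N}e^{-M|x|}$ to $|E_j(x)|$.

Each pole contributes $c_k\Gamma_{z_k}*\rho_r$, where
\[
\Gamma_z(x)=(2\pi)^{-d/2}(z/|x|)^{d/2-1}\,\mathsf K_{d/2-1}(z|x|)
\]
is the Green function of $z^2-\Delta$ and $\mathsf K$ is the modified Bessel function. For $\Re z>0$, the function $\Gamma_z$ is integrable and is $O(|x|^{-(d-1)/2}e^{-|x|\Re z})$ on $|x|\ge1$ \cite[\S\S10.30, 10.40]{DLMF}. On $|x|\le2$ we use instead $|\Gamma_z*\rho_r|\le Cr^{-d}$. Altogether,
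\[
|E_j(x)|\le Cr^{-N}e^{-M|x|}+CW(x),\qquad W(x)=(1+|x|)^{-(d-1)/2}e^{-\lambda|x|}.
\]
Note that the second term does not depend on $r$. Since $W(x-t)\le Ce^{M|x|}W(t)$, the same argument as before gives
\[
|(E_j*g)(x)|\le Ce^{M|x|}\big(r^{-N}R^de^{-MR}+R^{(d-1)/2}e^{-\lambda R}\big).
\]
With $r=e^{-\lambda R}$, the first term in parentheses is $R^de^{-(\lambda+1)R}\le C\vartheta(R)$.
\end{proof}

\subsection{Growth Estimates}

The inverse kernels decay only exponentially, while $\mu$ may grow much faster than exponentially. The estimates below close this gap by using the positivity of $\mu$. They replace the density and decay assumptions of \cite{BD}.

Set $\beta=M+2+\|A^{-1}\|$, $\Lambda=\sqrt d\,(\beta+1)$ and $D=\lceil\Lambda+1\rceil$. For $\delta>0$, call a point $t_0$ \emph{$\delta$-regular} if
\[
\Leb\{t\in B(t_0,D):\eta(t)>\delta\}\le\delta .
\]
Such a point is also $\delta'$-regular for every $\delta'\ge\delta$.

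\begin{prop}\label{prop:local}
There is $\delta_0\in(0,1)$, independent of the prior, such that the following hold whenever $t_0$ is $\delta$-regular with $\delta\le\delta_0$:
\begin{itemize}
\item[i.] $\int e^{(M+1)|x-t|}\phi_A(x-t)\,\mu(\mathrm dx)\le Cm(t_0)$ for $t\in B(t_0,1)$;
\item[ii.] $(G_j*\mu)(t)\ge cm(t_0)$ and $m(t)\ge cm(t_0)$ for $t\in B(t_0,D+1)$;
\item[iii.] $\int_{B(t_0,1)}|S|\le C\delta\, m(t_0)$.
\end{itemize}
\end{prop}

\begin{proof}
The definitions of $m,\pi_t,\eta,S$ in terms of $\mu$ commute with translations, so assume $t_0=0$. We first show that
\begin{equation}\label{eq:expmom}
\int e^{\beta|x|}\,\pi_0(\mathrm dx)\le C .
\end{equation}
Take $\delta_0<\min\{\det A\cdot\Leb(B_1),\,1/(4dD)\}$, and let $\mathbf e_1,\dots,\mathbf e_d$ be the coordinate vectors. Each of the $2d$ sets $A\,B(\pm\Lambda\mathbf e_l,1)$ lies in $B_D$ and has volume greater than $\delta$. We can therefore pick a point $\theta$ in each ball $B(\pm\Lambda\mathbf e_l,1)$ with $\eta(A\theta)\le\delta$. Let $\Theta$ be the set of these points. For $\theta\in\Theta$ we have $|\theta|\le D$ and $|v(A\theta)|\le D+1$. Moreover,
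\[
\max_{\theta\in\Theta}\theta\cdot x\ge(\Lambda/\sqrt d-1)|x|=\beta|x| .
\]
Put $J=\int\max_{\theta\in\Theta}e^{\theta\cdot x}\,\pi_0(\mathrm dx)$, which is finite. Since $\pi_{A\theta}(\mathrm dx)\propto e^{\theta\cdot x}\pi_0(\mathrm dx)$, the inner product of \eqref{eq:foc} with $\theta$ gives
\begin{equation}\label{eq:tilt}
\int\theta\cdot\xi_{A\theta}(x)\,e^{\theta\cdot x}\,\pi_0(\mathrm dx)\le\delta DJ .
\end{equation}

We bound the integrand from below. Write $u=x-v(A\theta)$. If $\theta\cdot u<0$, then $|u|\ge|\theta\cdot u|/|\theta|$ and $p<2$ give
\[
|\theta\cdot\xi_{A\theta}(x)|\,e^{\theta\cdot x}\le p\,|\theta|^{2-p}\,|\theta\cdot u|^{p-1}e^{-|\theta\cdot u|}\,e^{\theta\cdot v(A\theta)}\le C .
\]
The integrand is also bounded at $u=0$, and it is nonnegative in all remaining cases. So it is at least $-C$ everywhere. Next, suppose $|x|$ exceeds a suitable constant and $\theta$ maximizes $\theta\cdot x$. Then $\theta\cdot u\ge|u|\ge1$, because $\beta\ge2$. Hence $\theta\cdot\xi_{A\theta}(x)\ge p|u|^{p-1}\ge1$. These two facts imply
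\[
\sum_{\theta\in\Theta}\theta\cdot\xi_{A\theta}(x)\,e^{\theta\cdot x}\ge\max_{\theta\in\Theta}e^{\theta\cdot x}-C\qquad\text{for all }x .
\]
Summing \eqref{eq:tilt} over $\Theta$ now gives $J-C\le2d\delta DJ\le J/2$, which proves \eqref{eq:expmom}.

For $|t|\le1$ we have
\begin{equation}\label{eq:dom}
\phi_A(x-t)\,\mu(\mathrm dx)\le m(0)\,e^{\|A^{-1}\||x|}\,\pi_0(\mathrm dx),
\end{equation}
so i follows from \eqref{eq:expmom}. Markov's inequality gives $\pi_0(B_C)\ge1/2$, and hence $\mu(B_C)\ge cm(0)$. Since $G_j$ is positive, continuous and at most $C\phi_A$, this proves ii.

By i, $|S|\le Cm(0)$ on $B_1$. The set where $\eta>\delta$ therefore contributes at most $C\delta m(0)$ to iii. If $\eta(t)\le\delta$, then $|\nabla\ell(x-t)-\xi_t(x)|\le Co_\delta(x-t)$, where
\[
o_\delta(u)=\delta^{p-1}1_{\{|u|\le2\delta\}}+\delta|u|^{p-2}1_{\{|u|>2\delta\}} .
\]
When $d=p=1$ we omit the second term, since $\nabla\ell$ is then constant on each half-line. In every other case $|u|^{p-2}$ is locally integrable. Thus $o_\delta$ has integral at most $C\delta$ over any unit ball. For $t\in B_1$ with $\eta(t)\le\delta$, \eqref{eq:foc} and \eqref{eq:dom} give
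\[
|S(t)|\le\delta m(t)+Cm(0)\int o_\delta(x-t)\,e^{\|A^{-1}\||x|}\,\pi_0(\mathrm dx).
\]
Integrating in $t$, and using i and \eqref{eq:expmom}, proves iii.
\end{proof}

\begin{lem}\label{lem:chain}
Let $0\le R\le\infty$. If every point of $B_R$ is $\delta$-regular with $\delta\le\delta_0$, then
\[
|\log(m(t)/m(0))|\le C(1+\delta|t|),\qquad t\in B_R .
\]
\end{lem}

\begin{proof}
Put $U_j(t)=\int_{B(t,1)}G_j*\mu$. Proposition~\ref{prop:local}.i--ii gives $cm\le U_j\le Cm$ on $B_R$. By \eqref{eq:deriv} and Proposition~\ref{prop:local}.iii, $|\partial_j\log U_j|\le C\delta$ there. So $\log m$ changes by at most $C(1+\delta h)$ along any axis-parallel segment of length $h$ in $B_R$. Setting the coordinates of $t$ to zero one at a time joins $t$ to $0$ by $d$ such segments.
\end{proof}

\section{Main Results}\label{sec:main}

\subsection{Stability Under Closeness on Average}

\begin{thm}\label{thm:main}
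Let $d\ge1$, $1\le p<2$ and $q>0$, and let $A$ be symmetric with $0\prec A\prec I$. Let $\mathcal E$ be either $\Dev_q$ or $\Gap$, and put
\[
\Omega(\varepsilon)=\sup\{\Prok(P,\gamma):\ \mathcal E(P)\le\varepsilon\},\qquad L=\log(1/\varepsilon),
\]
where the supremum runs over all probability measures on $\bbR^d$ and all choices of $\psi$. The following hold for all sufficiently small $\varepsilon>0$.
\begin{itemize}
\item[i.] If $A=aI$ and $\sigma^2=a/(1-a)$, then, with $\kappa_{d,p}>0$ as in \eqref{eq:kappa},
\[
c\,L^{(d-1)/4}e^{-2\kappa_{d,p}\sigma\sqrt L}\ \le\ \Omega(\varepsilon)\ \le\ C\,L^{(d-1)/4}e^{-2\kappa_{d,p}\sigma\sqrt L}.
\]
\item[ii.] For every $A$, we have $e^{-C\sqrt L}\le\Omega(\varepsilon)\le e^{-c\sqrt L}$.
\end{itemize}
The same bounds hold for the Kolmogorov distance between distribution functions and, when $d=1$, for the L\'evy distance.
\end{thm}

We comment on the statement before proving it. The prior may have atoms and need not have any moments. The hypothesis is an average under the prior's own output law, as in the squared-error results \cite[Lemma~4]{CPW} and \cite[Theorem~1]{BD}. The rate is smaller than every power of $1/L$ and larger than every power of $\varepsilon$, and its order does not depend on $q$. For the scalar median,
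\[
{}_1F_1(1;\tfrac32;z^2)=\frac{\sqrt\pi\,e^{z^2}\,\mathrm{erf}(z)}{2z},
\]
so the relevant zeros are those of $\mathrm{erf}$ that appear in \cite{BDLP}. Their tabulated values give $\kappa_{1,1}\approx1.4506$.

The rate arises as follows. The hypothesis controls $S$ only on a ball of radius $R$ of order $\sqrt L$. On that ball $\mu$ may contain a signed solution of $S=0$ that grows like $e^{\lambda|x|}$. Positivity forces this solution to be $O(1)$ at the boundary, and hence exponentially small in $R$ near the origin.

Throughout the proof, put
\[
s_*=a_1/\sqrt{1-a_1},\qquad R_\varepsilon=s_*\sqrt{2L}.
\]
When $A=aI$, Lemma~\ref{lem:symbol}.iv gives
\begin{equation}\label{eq:exponent}
\lambda R_\varepsilon=2\kappa_{d,p}\,\sigma\sqrt L .
\end{equation}

\begin{proof}[Proof of the upper bounds]
By Lemma~\ref{lem:prox} we may assume $\int\eta^qmw\le\varepsilon$, with $q=2$ if $\mathcal E=\Gap$. Let $R=\lfloor R_\varepsilon\rfloor-D-1$ and $\vartheta=\vartheta(R)$, and take $\varepsilon$ so small that $R\ge1/\delta_0$. In view of \eqref{eq:theta} and \eqref{eq:exponent}, it suffices to prove $\Prok(P,\gamma)\le C\vartheta$.

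\emph{Step 1: regularity on $B_R$.} Suppose $|t|\le R$ and $m\ge c_1$ on $B(t,D)$, for a fixed constant $c_1>0$. Since $w(x)\ge ce^{-|x|^2/(2s_*^2)}$,
\[
\int_{B(t,D)}\eta^q\le\frac C{c_1}\exp\Big(-\frac{R_\varepsilon^2-(|t|+D)^2}{2s_*^2}\Big)\le\frac C{c_1}\exp\Big(-\frac{R(R+1-|t|)}{2s_*^2}\Big).
\]
For small $\varepsilon$, uniformly in $t\in B_R$, the right side is at most $\delta(t)^{q+1}$, where
\[
\delta(t)=R^{-1}e^{-M(R-|t|)}\le1/R .
\]
By Markov's inequality, $t$ is then $\delta(t)$-regular.

We obtain the required lower bound on $m$ by induction on the radius. Lemma~\ref{lem:tail} in the appendix gives $P(B_C)\ge1/2$ for small $\varepsilon$. So \eqref{eq:m} gives $m\ge c_2$ on $B_D$. Suppose all points of $B_k$ are $(1/R)$-regular, where $0\le k\le R$. Lemma~\ref{lem:chain} and Proposition~\ref{prop:local}.ii then give $m\ge c_3$ on $B_{k+D+1}$, with $c_3$ independent of $k$ and $\varepsilon$.

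Take $c_1=\min\{c_2,c_3\}$. The first paragraph shows that $0$ is $\delta(0)$-regular, and it extends regularity from $B_k$ to $B_{k+1}$ for each integer $k<R$. Using Lemma~\ref{lem:chain} once more, together with $m(0)\le C$, we conclude that
\begin{equation}\label{eq:regular}
\text{every }t\in B_R\text{ is }\delta(t)\text{-regular, and }m\le C\text{ on }B_R .
\end{equation}

\emph{Step 2: truncation.} Let $\mu'$ be the restriction of $\mu$ to $B_R$, and let $S'(t)=\int K(x-t)\,\mu'(\mathrm dx)$. Since $\mu(B(t,1))\le Cm(t)$, \eqref{eq:regular} shows that $\mu'$ gives mass at most $C$ to every unit ball. We claim that
\begin{equation}\label{eq:Sprime}
\int_{B(t_0,1)}|S'|\le Ce^{-M||t_0|-R|}\qquad\text{for all }t_0 .
\end{equation}
For $|t_0|>R$ this follows from the Gaussian decay of $K$. Now let $|t_0|\le R$ and $t\in B(t_0,1)$. Every $x\notin B_R$ satisfies $|x-t|\ge R-|t_0|-1$, and $|\nabla\ell(u)|\le Ce^{|u|}$. Hence Proposition~\ref{prop:local}.i gives
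\[
|S(t)-S'(t)|\le Ce^{-M(R-|t_0|)}.
\]
Proposition~\ref{prop:local}.iii and \eqref{eq:regular} give the same bound for $\int_{B(t_0,1)}|S|$. This proves \eqref{eq:Sprime}.

\emph{Step 3: inversion.} Take $r$ and $E_j$ from Proposition~\ref{prop:inverse}, and put $f=\rho_r*\mu'$. The functions $G_j*\mu'$ and $S'_j=\partial_j(G_j*\mu')$ are bounded, and $E_j$ is integrable. Therefore $f=E_j*(G_j*\mu')$ and $\partial_jf=E_j*S_j'$. By \eqref{eq:Sprime} and Proposition~\ref{prop:inverse},
\begin{equation}\label{eq:flat}
|f(x)-f(0)|\le C\vartheta e^{(M+1)|x|}.
\end{equation}
Since $\int_{B_1}f\le\mu'(B_2)\le C$, this also gives $f(0)\le C$.

Let $\tilde f=\rho_r*(\gamma\mu')$, which is the mollification of $P$ restricted to $B_R$. If $|x-x'|\le r$, then $|\gamma(x')-\gamma(x)|\le Cre^{C|x|}\gamma(x)$. Hence $|\tilde f-\gamma f|\le Cre^{C|x|}\gamma f$. Together with \eqref{eq:flat} and $r\le\vartheta$, this yields
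\[
\|\tilde f-f(0)\gamma\|_1\le C\vartheta .
\]
Lemma~\ref{lem:tail} gives $1-\int\tilde f=\bbP(|X|>R)\le Ce^{-cR^2}\le C\vartheta$. It follows that $|f(0)-1|\le C\vartheta$, and then that $\|\rho_r*P-\gamma\|_1\le C\vartheta$. For every closed set $E$,
\[
P(E)\le(\rho_r*P)(E+B_r)\le\gamma(E+B_r)+C\vartheta .
\]
Thus $\Prok(P,\gamma)\le C\vartheta$.

The $h$-neighborhood of the boundary of an orthant has $\gamma$-measure $O(h)$. So the Kolmogorov distance is at most $C\,\Prok(P,\gamma)$. When $d=1$, the L\'evy and Kolmogorov distances to $\gamma$ are comparable, because $\gamma$ has a bounded density.
\end{proof}

\begin{proof}[Proof of the lower bounds]
We construct priors whose optimal estimator is exactly linear on a large ball. Let $k=d$ for part i and $k=1$ for part ii. The perturbation will depend only on $\bar x=(x_1,\dots,x_k)$. Let $G$ be the function on $\bbR^k$ obtained by integrating $G_1$ over the remaining coordinates. In both cases $\widehat G(\zeta)=F(\zeta\cdot\zeta)$ on $\mathbb C^k$. For $R\ge1$ put $\vartheta_R=R^{(k-1)/2}e^{-\lambda R}$.

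\emph{Step 1: a growing solution.} Choose $z_1$ with $F(z_1^2)=0$ and $\Re z_1=\lambda$. For $x\in\bbR^k$, let $u(x)$ be the average of $e^{z_1\theta\cdot x}$ over unit vectors $\theta\in\bbR^k$. Then $\Delta u=z_1^2u$ and $u(0)=1$, so $u$ is not constant. The function $u$ and each of its derivatives are bounded by a constant times the spherical average of $e^{\lambda\theta\cdot x}$. That average is at most $C(1+|x|)^{-(k-1)/2}e^{\lambda|x|}$.

Let $\chi$ be smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Put $u_R(x)=\chi(|x|-R)u(x)$. Up to any fixed order, the derivatives of $u_R$ are bounded by $C\min\{e^{\lambda|x|},1/\vartheta_R\}$, and they converge pointwise to those of $u$ as $R\to\infty$.

\emph{Step 2: correcting the cutoff.} The convolution $G*u_R$ need not vanish inside the ball, so we modify $u_R$. Let $\Pi$ be the monic polynomial whose zeros are those of $F$ in $\{z^2:|\Re z|\le\lambda+1\}$, with multiplicity. Let $Q(s)=((\lambda+2)^2-s)^n$, with $n$ a large fixed integer. By Lemma~\ref{lem:symbol}.i, \eqref{eq:root} and \eqref{eq:PW}, there is a function $V$ on $\bbR^k$ with
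\[
\widehat V(\zeta)=\frac{\Pi}{FQ}(\zeta\cdot\zeta)\quad(|\Re\zeta|<\lambda+1),\qquad|V(x)|\le Ce^{-(\lambda+1)|x|}.
\]
The number $c_*=(\Pi/F)(z_1^2)$ is finite and nonzero. Define $\nu_R=c_*^{-1}\,V*Q(\Delta)u_R$. By Step 1,
\begin{equation}\label{eq:nubound}
|\nu_R(x)|\le C\min\{e^{\lambda|x|},1/\vartheta_R\}.
\end{equation}
Comparing Fourier transforms gives $G*\nu_R=c_*^{-1}\Pi(\Delta)u_R$. Since $\Pi(\Delta)u=\Pi(z_1^2)u=0$,
\begin{equation}\label{eq:null}
G*\nu_R=0\quad\text{on }\{|x|<R\}.
\end{equation}
By dominated convergence, $\nu_R\to c_*^{-1}Q(z_1^2)\,V*u=u$ pointwise. The last equality holds because convolution with $V$ multiplies each $e^{z_1\theta\cdot x}$ by $\widehat V(-z_1\theta)=c_*/Q(z_1^2)$.

The real or the imaginary part of $u$ is nonconstant. Call that part $u_0$, and replace $\nu_R$ by its corresponding part. As $G$ is real, \eqref{eq:nubound} and \eqref{eq:null} still hold, and now $\nu_R\to u_0$.

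\emph{Step 3: the prior.} By \eqref{eq:nubound}, there is $c_0>0$ with $|c_0\vartheta_R\nu_R|\le1/2$ for all $R$. Define the probability measure
\[
P_R(\mathrm dx)\propto\gamma(x)\big(1+c_0\vartheta_R\,\nu_R(\bar x)\big)\rmd x .
\]
Choose $h\in C_c^\infty(\bbR^d)$ with $\mathrm{Cov}_\gamma(h,u_0)\ne0$. By \eqref{eq:nubound} and dominated convergence,
\[
\int h\rmd(P_R-\gamma)=\big(c_0\,\mathrm{Cov}_\gamma(h,u_0)+o(1)\big)\vartheta_R .
\]
Hence $\Prok(P_R,\gamma)\ge c\vartheta_R$ for all large $R$. Integrating by parts once in each variable gives the same lower bound for the Kolmogorov distance.

It remains to bound $\mathcal E(P_R)$. Each posterior has a positive density, so $\cL_t$ is strictly convex and differentiable, with $\nabla\cL_t(t)=-S(t)/m(t)$. For $j>k$, \eqref{eq:deriv} gives $S_j=0$, because $\mu$ is invariant in the $j$th direction. For $j\le k$, \eqref{eq:deriv} and \eqref{eq:null} give $S_j(t)=0$ when $|\bar t|<R$. Thus $\psi(Y)=AY$ on the event $\{|\bar T|<R\}$.

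For all $t=Ay$, the posterior density is at most $3\phi_A(x-t)$. So $\cL_t(t)\le C$, and
\[
|\psi(y)-t|^p\le2^{p-1}\big(\cL_t(\psi(y))+\cL_t(t)\big)\le C .
\]
Also $m\le3$. Therefore
\[
\mathcal E(P_R)\le C\,\bbP(|\bar T|\ge R)\le CR^ke^{-R^2/(2s_*^2)} .
\]
For $R=R_\varepsilon+1$ and small $\varepsilon$, this is at most $\varepsilon$. So $\Omega(\varepsilon)\ge c\vartheta_{R_\varepsilon+1}$. This proves the lower bound in ii and, by \eqref{eq:exponent}, the one in i.
\end{proof}

\begin{cor}
Let $d\ge1$, $1\le p<2$ and $0\prec A\prec I$. The estimator $AY$ is optimal for the Euclidean loss $|x-\hat x|^p$ if and only if $X\sim\mathcal N(0,A(I-A)^{-1})$.
\end{cor}

\begin{proof}
If $AY$ is optimal, then $\Gap(P)=0$, and we let $\varepsilon\to0$ in Theorem~\ref{thm:main}. Conversely, the Gaussian prior has posterior $\mathcal N(Ay,A)$, which is symmetric about $Ay$.
\end{proof}

\subsection{Stability Under Uniform Closeness}

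Under a pointwise hypothesis, the dependence on $\varepsilon$ becomes linear. With the normalization of \cite{BD}, the scalar Hermite functions are
\[
h_{k,\sigma}(x)=c_{k,\sigma}\,e^{x^2/(2\sigma^2)}\frac{\mathrm d^k}{\mathrm dx^k}e^{-x^2/\sigma^2},\qquad c_{k,\sigma}=\frac{\sigma^{k-1/2}}{(\sqrt\pi\,2^kk!)^{1/2}} .
\]
For a multi-index $n$, put $H_n(x)=\prod_lh_{n_l,\sigma_l}(x_l)$, where $\sigma_l^2=a_l/(1-a_l)$. These functions form an orthonormal basis of $L^2(\bbR^d)$, and $H_0$ is proportional to $\gamma$.

\begin{thm}\label{thm:hermite}
Let $d\ge1$, $1\le p<2$ and $0\prec A\prec I$, and let the prior be arbitrary. If $|\psi(y)-Ay|\le\varepsilon$ for almost every $y$, then
\[
|\E H_n(X)|\le C\,|n|^{(2d+2p-3)/4}\,\varepsilon\qquad\text{for all }n\ne0 .
\]
\end{thm}

For $d=p=1$ the exponent is $1/4$, and condition \eqref{eq:BD} alone implies $|\psi(y)-ay|\le a\varepsilon$. So \cite[Theorem~2]{BD} holds with its other two hypotheses removed and with the sum in \eqref{eq:BD} replaced by a supremum. The proof follows the adjoint method of \cite{BD}, with Proposition~\ref{prop:local} supplying the growth estimate.

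\begin{proof}
The Hermite functions are uniformly bounded by Cram\'er's inequality \cite[\S18.14]{DLMF}, so we may assume that $\varepsilon$ is small. The case $\varepsilon=0$ follows by a limit, so let $\varepsilon>0$. By the proof of Lemma~\ref{lem:prox}, $\eta\le\varepsilon$ almost everywhere. Hence every point is $\varepsilon$-regular. Lemma~\ref{lem:chain}, \eqref{eq:m} and Proposition~\ref{prop:local}.iii give
\begin{equation}\label{eq:global}
m(t)\le Ce^{\lambda_0|t|/2},\qquad\int_{B(t,1)}|S|\le C\varepsilon e^{\lambda_0|t|/2}.
\end{equation}

Choose $j$ with $n_j=\max_ln_l\ge1$. We have
\[
\widehat{\gamma H_n}(\zeta)=C\prod_lc_{n_l,\sigma_l}(-\zeta_l)^{n_l}e^{\sigma_l^2\zeta_l^2/4},
\]
with $C$ independent of $n$. This is divisible by $\zeta_j$, so we can define $g$ by $\widehat g=\widehat{\gamma H_n}/(\zeta_j\widehat G_j)$. Since $\widehat K_j=\zeta_j\widehat G_j$, we have $K_j*g=\gamma H_n$.

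On the tube $|\Re\zeta|\le\lambda_0$, Lemma~\ref{lem:symbol}.ii gives $1/|\widehat G_j|\le C(1+\sum_l|\zeta_l|^{d+p})$. Insert this into \eqref{eq:PW}. Each resulting term is a product of one-dimensional integrals, which Lemma~\ref{lem:integral} in the appendix bounds. Because $n_j$ is the largest index, we obtain
\[
|g(t)|\le C\,n_j^{(d+p-1)/2-1/4}\,e^{-\lambda_0|t|}.
\]
By Proposition~\ref{prop:local}.i, $\int|K(x-t)|\,\mu(\mathrm dx)\le Cm(t)$. With \eqref{eq:global}, this justifies Fubini's theorem in
\[
\E H_n(X)=\int(K_j*g)\rmd\mu=\int g(t)S_j(t)\rmd t .
\]
The second bound in \eqref{eq:global} completes the proof.
\end{proof}

\subsection{Comparison with Squared and Separable Losses}

Theorem~\ref{thm:main} relies on the polynomial decay in Lemma~\ref{lem:symbol}.i. For squared error, and for separable losses in dimension $d\ge2$, the transforms of the kernels all decay like a Gaussian in some direction. The following elementary example shows that the theorem then fails. It uses modulated Gaussians of the kind that \cite{BDLP} uses for $p>2$.

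\begin{prop}\label{prop:other}
Let $A=aI$ and $\sigma^2=a/(1-a)$. Consider either
\begin{itemize}
\item[i.] $d=1$ and squared-error loss, or
\item[ii.] $d\ge2$ and the loss $\sum_l|x_l-\hat x_l|^p$ with $1\le p\le2$.
\end{itemize}
For all small $\varepsilon$ there is a prior $P$ whose optimal estimator satisfies $\sup_y|\psi(y)-ay|\le\varepsilon$, while
\[
\Prok(P,\gamma)\ge c/\sqrt{\log(1/\varepsilon)} .
\]
In case i, $P$ has mean zero and variance $\sigma^2$, and the lower bound also holds for the L\'evy distance.
\end{prop}

\begin{proof}
Let $\omega=2\sqrt{\log(1/\varepsilon)/a}$. Give $P$ the density $\gamma(x)(1+\nu(x_1+\dots+x_d))$, where
\[
\nu(s)=\tfrac14\big(\sin2\omega s-2e^{-3\sigma^2\omega^2/2}\sin\omega s\big).
\]
The function $\nu$ is odd, and $|\nu|\le1/2$ for small $\varepsilon$. So $P$ is a probability measure with the same second moments as $\gamma$. For $d=1$ its mean is zero, because $\int x\sin(\omega x)\gamma(x)\rmd x=\sigma^2\omega e^{-\sigma^2\omega^2/2}$. Integration by parts shows that the half-space $\{\sum_lx_l>0\}$ has probability $\frac12+(c+o(1))/\omega$. This gives the lower bounds on the distances.

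In case i, $\psi(y)-ay=a\,m'(ay)/m(ay)=O(\omega e^{-a\omega^2/2})$ uniformly in $y$.

In case ii, integrate the posterior over all coordinates but the $l$th. The marginal density is proportional to $e^{-(x_l-ay_l)^2/(2a)}(1+O(e^{-a\omega^2/2}))$, uniformly in $x_l$ and $y$. For $|h|\le1$, the derivative of its risk at $ay_l+h$ is therefore a positive multiple of $\varphi'(h)+O(e^{-a\omega^2/2})$, where $\varphi(h)=\E|\sqrt aZ_1-h|^p$. Since $\varphi'(0)=0$ and $\varphi''(0)>0$, convexity places the minimizer within $O(e^{-a\omega^2/2})$ of $ay_l$.

In both cases the claim follows from $e^{-a\omega^2/2}=\varepsilon^2$.
\end{proof}

Case i shows that the order in \cite[Theorem~1]{BD} cannot be improved.

\section{Conclusion}\label{sec:concl}

For Euclidean $L^p$ loss with $1\le p<2$, near-optimality of a linear estimator on average forces the prior to be nearly Gaussian, in every dimension and with no regularity assumption. When $A=aI$, we found the worst-case distance up to constant factors.

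Two questions remain open. For non-scalar $A$ we did not identify the constant in the exponent. Our lower bound uses zeros on one coordinate axis, and common zeros of the $\widehat K_j$ away from the axes may also matter. In addition, our constants depend on $d$, and the behavior when $d$ grows as $\varepsilon\to0$ is not addressed here.

\appendix
\section{Auxiliary Results}

\begin{lem}\label{lem:tail}
If $\E\,\eta(T)^q\le\varepsilon$, then $\bbP(|X|>R)\le C\sqrt\varepsilon+Ce^{-cR^2}$ for all $R\ge0$.
\end{lem}

\begin{proof}
Let $f_T=mw$ be the density of $T$. The identity $\phi_I(u)^2=e^{|h|^2}\phi_I(u+h)\phi_I(u-h)$ and the Cauchy--Schwarz inequality give
\[
f_T(t)\le C\sqrt{f_T(t+h)f_T(t-h)},\qquad|h|\le D .
\]
Let $\mathcal B$ be the set of points that are not $\delta_0$-regular. By the definition of regularity, a second use of Cauchy--Schwarz, and Markov's inequality,
\[
\bbP(T\in\mathcal B)\le\frac1{\delta_0}\int_{B_D}\int f_T(t)\,1_{\{\eta(t+h)>\delta_0\}}\rmd t\rmd h\le C\,\bbP(\eta(T)>\delta_0)^{1/2}\le C\sqrt\varepsilon .
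\]
For $t\notin\mathcal B$, Proposition~\ref{prop:local}.i gives $\bbP(|X-T|\le C\mid T=t)\ge1/2$. Since $Z=(I-A)Y-(X-T)$ and $I-A$ is invertible,
\[
\bbP(T\notin\mathcal B,\ |Y|>R/2)\le2\,\bbP(|Z|\ge cR-C).
\]
The claim follows from $|X|\le|Y|+|Z|$.
\end{proof}

\begin{lem}\label{lem:integral}
Fix $\sigma>0$ and $b\in\bbR$. For integers $k\ge0$ with $k+b\ge0$, and for real $\alpha$ with $|\alpha|\le\lambda_0$,
\[
c_{k,\sigma}\int_{-\infty}^\infty|\alpha+i\omega|^{k+b}\,\big|e^{\sigma^2(\alpha+i\omega)^2/4}\big|\rmd\omega\le C_{\sigma,b}\,(1+k)^{b/2-1/4}.
\]
\end{lem}

\begin{proof}
With $x=|\alpha+i\omega|$, the integrand is at most $Cx^{k+b}e^{-\sigma^2x^2/4}$. The range $|\omega|\le\lambda_0$ contributes at most $C^{k+1}/\sqrt{k!}$ to the left side, which is smaller than the claimed order. On the remaining range $|\mathrm d\omega|\le\sqrt2\,|\mathrm dx|$, so its contribution is at most
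\[
C\,c_{k,\sigma}\Big(\frac2\sigma\Big)^k\,\Gamma\Big(\frac{k+b+1}2\Big)\le C\,\frac{2^{k/2}}{\sqrt{k!}}\,\Gamma\Big(\frac{k+b+1}2\Big).
\]
By Stirling's formula, this is $O((1+k)^{b/2-1/4})$.
\end{proof}

\end{document}
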